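\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dto}{\xrightarrow{\,d\,}}

\title{On Exchangeable Weights as Minima of Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A source of words of fixed length over a finite alphabet may be exchangeable only in part. Pearson and Lladser measured that part by the exchangeable weight, for which they found an explicit formula. For i.i.d.\ samples from a fixed source, they also found the limit law of the plug-in estimator and the random limit of its bootstrap distribution function. We give short proofs of these results, starting from the observation that the weight is the smallest of finitely many means. The bootstrap distribution function is then, exactly, one minus an orthant probability, and its limit follows from the central limit theorem and P\'olya's theorem. The argument needs neither a delta method nor control of where the empirical minima are attained. It covers every source, including those with ties or outcomes of probability zero, and every value of the argument of the distribution function.
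\end{abstract}

\noindent\textbf{Key words.} Bootstrap, categorical data, contamination, exchangeability, latent weight

\section{Introduction}

Categorical data, such as the reads of a sequencing experiment, seldom follow an idealized model exactly. One can still ask what fraction of the population the model accounts for. This question underlies the mixture index of fit of Rudas, Clogg and Lindsay~\cite{RCL} and the latent weights of Pearson and Lladser~\cite{PL}. For exchangeable models on a finite product space, Pearson and Lladser computed the weight and developed its large-sample theory. Their main results are the limit law of the plug-in estimator \cite[Theorem~4.1]{PL} and the limit of its bootstrap distribution function \cite[Theorem~4.3]{PL}.

There are two established routes to results of this kind. The one taken in~\cite{PL}, in the manner of the analysis of ties by Hall, H\"ardle and Simar~\cite{HHS}, first shows that the empirical minima are unlikely to be attained at the wrong outcomes. It does so once for the sample and again, conditionally, for the resample. It then replaces the resampling noise by its Gaussian limit inside a conditional probability, and appeals to the continuity of the resulting function. The other route is the delta method for directionally differentiable maps of Shapiro~\cite{Shapiro} and D\"umbgen~\cite{Dumbgen}; see also Fang and Santos~\cite{FS}. It replaces both estimators by first-order expansions and gives weak limits of the conditional laws. To evaluate these laws at a prescribed point, one must then examine their atoms.

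In this manuscript we prove the same theorems without replacing either estimator by an approximation. We write the weight as a minimum of finitely many means. A minimum exceeds a threshold precisely when all its terms do, so the bootstrap tail probability is the joint survival function of a vector of centered sample means, evaluated at a point determined by the data. Such functions converge uniformly when the limit has continuous marginals, and so the random point can simply be substituted. This one step replaces the exceptional events of the first route and the expansions of the second, and it also supplies the required continuity. The limit law of the estimator is short by any route; the saving lies mainly in the bootstrap theorem.

To fix ideas, consider words of two binary letters. Their exchangeable weight is
\[
P(00)+P(11)+2\min\{P(01),P(10)\}=\min\{E f_1,\,E f_2\},
\]
where $f_1$ and $f_2$ take the values $(1,2,0,1)$ and $(1,0,2,1)$ on $(00,01,10,11)$. The estimated weight exceeds a number exactly when the sample means of both $f_1$ and $f_2$ do. This remains true for a resample, and whether or not $P(01)=P(10)$. The general case differs only in the number of functions.

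The theorems below are those of~\cite{PL}; our contribution is the proof, which uses no result from that paper. Its devices are familiar elsewhere. Extrema of means are treated through probabilities of rectangles by Chernozhukov, Chetverikov and Kato~\cite{CCK}, whose much deeper estimates we do not need. Splitting a bootstrapped extremum into centered means and data-dependent slacks is common in econometrics; for a recent instance, combined with directional differentiability, see~\cite{BLM}. Fact (F1) below is an elementary case of the bootstrap central limit theorem of Bickel and Freedman~\cite{BF}.

\medskip
\noindent\textbf{Paper organization.} Section~\ref{sec:latent} recalls latent weights. Section~\ref{sec:exch} derives the formula for the exchangeable weight and rewrites it as a minimum of means. Section~\ref{sec:est} proves the two limit theorems and their corollaries.

\section{Latent weights}\label{sec:latent}

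Throughout, \textbf{$\Omega$ is a finite non-empty set and $\cP$ is the set of probability measures on it}, regarded as vectors in $\R^\Omega$. Inequalities between vectors, strict or not, are required to hold in every coordinate.

\begin{definition}[\cite{PL}]
Let $\cQ\subset\cP$ be closed and non-empty. The \emph{latent weight} $\lambda_\cQ(P)$ of $P\in\cP$ is the supremum of the numbers $\beta\ge0$ for which some $Q\in\cQ$ satisfies $\beta Q\le P$.
\end{definition}

The next result, \cite[Theorem~2.3]{PL}, explains the name. It is not needed later.

\begin{theorem}
The weight $\lambda:=\lambda_\cQ(P)$ equals $\max_{Q\in\cQ}\min_{x:Q(x)>0}P(x)/Q(x)$, and $P=\lambda Q+(1-\lambda)R$ for some $Q\in\cQ$ and $R\in\cP$. If $\cQ$ is convex and $\lambda<1$ then $\lambda_\cQ(R)=0$.
\end{theorem}

\begin{proof}
The pairs $(\beta,Q)$ with $\beta\ge0$, $Q\in\cQ$ and $\beta Q\le P$ form a non-empty compact subset of $[0,1]\times\cQ$, so one of them has $\beta=\lambda$. For fixed $Q$, the largest admissible $\beta$ is the stated minimum. The vector $P-\lambda Q$ is non-negative with mass $1-\lambda$, which gives $R$. Finally, let $\cQ$ be convex, $\lambda<1$, and $R\ge\alpha Q'$ with $\alpha>0$ and $Q'\in\cQ$. Then $P$ dominates $\lambda Q+(1-\lambda)\alpha Q'$, which is $\lambda+(1-\lambda)\alpha>\lambda$ times an element of $\cQ$. This is impossible.
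\end{proof}

\section{Exchangeable weights}\label{sec:exch}

From now on, \textbf{$\Omega=\cX^d$ for a finite alphabet $\cX$ and a fixed length $d$.} The \emph{class} $[x]$ of a word $x$ consists of its rearrangements, and the letter $z$ always ranges over classes. The set $\cE$ of exchangeable models consists of the probability measures that are constant on each class. We begin with \cite[Theorem~3.2]{PL}.

\begin{theorem}\label{thm:formula}
For $P\in\cP$, let $m(x):=\min_{y\in[x]}P(y)$. Then
\[
\lambda_\cE(P)=\sum_{x\in\Omega}m(x)=\sum_z|z|\cdot\min_{x\in z}P(x).
\]
If this number is positive, then $m/\lambda_\cE(P)$ is the only $Q\in\cE$ with $\lambda_\cE(P)\,Q\le P$.
\end{theorem}

\begin{proof}
For $Q\in\cE$, the vector $\beta Q$ is constant on classes, so $\beta Q\le P$ if and only if $\beta Q\le m$. Summing gives $\beta\le\sum_x m(x)$, with equality only when $\beta Q=m$. Since $m$ is itself constant on classes, equality can be attained.
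\end{proof}

\begin{definition}
A \emph{selector} is a function $f:\Omega\to\R$ that, in each class $z$, equals $|z|$ at one point and $0$ at all the others. We denote the finite set of selectors by $\cS$.
\end{definition}

Write $\ip{h}{f}:=\sum_x h(x)f(x)$. A selector chooses its points in different classes independently, so Theorem~\ref{thm:formula} says that
\begin{equation}\label{eq:min}
\lambda_\cE(P)=\min_{f\in\cS}\ip{P}{f}\qquad\text{for all }P\in\cP.
\end{equation}

\section{Estimation of exchangeable weights}\label{sec:est}

In this section, \textbf{$P\in\cP$ is fixed and arbitrary, and $X_1,X_2,\ldots$ are i.i.d.\ with law $P$.} Let $\hat P_n$ be the empirical measure of $\XX:=(X_1,\ldots,X_n)$, and put $\lambda:=\lambda_\cE(P)$ and $\hat\lambda_n:=\lambda_\cE(\hat P_n)$.

Let $m_z:=\min_{x\in z}P(x)$ and $C_z:=\{x\in z:P(x)=m_z\}$. The set $\cS_0:=\{f\in\cS:\ip{P}{f}=\lambda\}$ consists of the selectors that choose a point of $C_z$ in every class $z$. Hence, for $h\in\R^\Omega$,
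\begin{equation}\label{eq:D}
D(h):=\sum_z|z|\cdot\min_{x\in C_z}h(x)=\min_{f\in\cS_0}\ip{h}{f}.
\end{equation}

Let $V_Q(u)$ denote the variance of a function $u\in\R^\Omega$ under $Q$. Let $Z$ and $Y$ be independent centered normal vectors in $\R^\Omega$ such that $\ip{Z}{u}$ and $\ip{Y}{u}$ have variance $V_P(u)$ for all $u$. For $x\in C_z$, the variance of $Z(x)$ is $m_z(1-m_z)$. Its covariance with $Z(y)$, for $y\in C_{z'}$ and $y\ne x$, is $-m_zm_{z'}$, whether or not $z=z'$. These are the only coordinates on which $D$ depends, and they form the normal vector used in~\cite{PL}.

Besides the law of large numbers, Slutsky's lemma and the continuous mapping theorem, we use two standard facts.

\begin{itemize}
\item[(F1)] \emph{Central limit theorem.} Let $Q_n\to P$ in $\cP$ and $r_n\to\infty$. If $\hat Q_n$ is the empirical measure of $r_n$ independent draws from $Q_n$, then $\sqrt{r_n}(\hat Q_n-Q_n)\dto Z$.

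Indeed, since $\Omega$ is finite, the characteristic function at $u$ is
\[
\Big(1-\frac{V_{Q_n}(u)}{2r_n}+O(r_n^{-3/2})\Big)^{r_n}\longrightarrow e^{-V_P(u)/2}.
\]

\item[(F2)] \emph{P\'olya's theorem.} Suppose that $\xi_n\dto\xi$ in $\R^\cS$ and that no coordinate of $\xi$ has an atom. Then $H(s):=\Prob(\xi>s)$ is continuous on $[-\infty,\infty]^\cS$, and $\Prob(\xi_n>s)\to H(s)$ uniformly in $s\in\R^\cS$.

The continuity follows by bounded convergence. The uniformity is \cite[Lemma~2.11]{vdV} applied to $-\xi_n$, after taking left limits.
\end{itemize}

Our first limit theorem is \cite[Theorem~4.1]{PL}.

\begin{theorem}\label{thm:limit}
For every $P\in\cP$, $\;\sqrt n(\hat\lambda_n-\lambda)\dto D(Z)=\sum_z|z|\cdot\min_{x\in C_z}Z(x)$.
\end{theorem}

\begin{proof}
For $f\in\cS$, define
\begin{equation}\label{eq:W}
W_n(f):=\sqrt n\big(\ip{\hat P_n}{f}-\lambda\big)=\ip{\sqrt n(\hat P_n-P)}{f}+\sqrt n\big(\ip{P}{f}-\lambda\big).
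\end{equation}
The last term is deterministic; it is $0$ if $f\in\cS_0$ and tends to $+\infty$ otherwise. By (F1) and Slutsky's lemma,
\begin{equation}\label{eq:Wlim}
W_n\dto W\ \text{ in }(-\infty,\infty]^\cS,\qquad
W(f):=\begin{cases}\ip{Y}{f},&f\in\cS_0,\\ +\infty,&f\notin\cS_0.\end{cases}
\end{equation}
The minimum of the coordinates is continuous on this space. So, by \eqref{eq:min} and \eqref{eq:D}, $\sqrt n(\hat\lambda_n-\lambda)=\min W_n\dto\min W=D(Y)$, which has the law of $D(Z)$.
\end{proof}

\begin{corollary}\label{cor:normal}
If every $C_z$ is a singleton, then the limit in Theorem~\ref{thm:limit} is centered normal with variance $\sum_z|z|^2m_z-\lambda^2$, which may be zero.
\end{corollary}

\begin{proof}
Here $\cS_0$ has a single element $f$, so $D(Z)=\ip{Z}{f}$, whose variance is $V_P(f)$.
\end{proof}

Next, let $\hat P_n^*$ be the empirical measure of $n$ draws with replacement from $\XX$, and put $\hat\lambda_n^*:=\lambda_\cE(\hat P_n^*)$. The bootstrap theorem, \cite[Theorem~4.3]{PL}, reads as follows.

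\begin{theorem}\label{thm:boot}
Let $P\in\cP$ and $t\in\R$, and define
\[
\psi(v):=\Prob\big(D(Z+v)-D(v)\le t\big),\qquad
\hat\psi_n:=\Prob\big(\sqrt n(\hat\lambda_n^*-\hat\lambda_n)\le t\mid\XX\big),
\]
where $v\in\R^\Omega$. Then $\Prob\big(\sqrt n(\hat\lambda_n-\lambda)\le t\big)\to\psi(0)$ and $\hat\psi_n\dto\psi(Y)$.
\end{theorem}

\begin{proof}
Suppose first that no selector is constant on the support of $P$. Then each coordinate of $\xi:=(\ip{Z}{f})_{f\in\cS}$ is normal with positive variance. In particular $D(Z)$, a minimum of some of these coordinates, has no atom, and the first claim follows from Theorem~\ref{thm:limit}.

For the second claim, let $\xi_n^*(f):=\ip{\sqrt n(\hat P_n^*-\hat P_n)}{f}$. By \eqref{eq:min}, we have $\sqrt n(\hat\lambda_n^*-\hat\lambda_n)=\min(\xi_n^*+W_n)-\min W_n$. Therefore
\begin{equation}\label{eq:orthant}
1-\hat\psi_n=\Prob\big(\xi_n^*>T(W_n)\mid\XX\big),\qquad\text{where }\;T(w)(f):=t+\min w-w(f).
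\end{equation}
Almost surely $\hat P_n\to P$, so (F1) with $Q_n=\hat P_n$, followed by (F2), shows that almost surely $\Prob(\xi_n^*>s\mid\XX)\to H(s):=\Prob(\xi>s)$ uniformly in $s$. Since $T(W_n)$ is determined by $\XX$, we may substitute it for $s$. Moreover, $H\circ T$ is continuous on the set of $w\in(-\infty,\infty]^\cS$ with finite minimum, which contains $W_n$ and $W$. Thus, by \eqref{eq:Wlim},
\[
1-\hat\psi_n=H(T(W_n))+o(1)\dto H(T(W)).
\]
The event $\xi>T(W)$ says that $\min(\xi+W)-\min W>t$, that is, $D(Z+Y)-D(Y)>t$. Hence $H(T(W))=1-\psi(Y)$, as required.

Suppose now that a selector $g$ equals a constant $c$ on the support of $P$. If $c=1$, the support consists of singleton classes, where every selector equals $1$. If $c\ne1$, every class contains a point where $g\ne c$, because $g$ equals $1$ on singleton classes and takes two values on the others. That point has probability zero, so $\lambda=0$. In either case, on the support of $P$, all selectors are at least $\lambda$ and those in $\cS_0$ equal $\lambda$. Consequently, almost surely, $\hat\lambda_n=\hat\lambda_n^*=\lambda$ and $\ip{Z}{f}=0$ for $f\in\cS_0$, whence $D(Z+v)=D(v)$ for all $v$. All the probabilities in the theorem then equal $\mathbf 1\{t\ge0\}$.
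\end{proof}

The two consistency statements of \cite[Section~4]{PL} follow at once. The use of smaller resamples in non-regular problems is classical; see~\cite{HHS,Dumbgen,Shao}.

\begin{corollary}
Fix $t\in\R$.
\begin{itemize}
\item[(a)] If every $C_z$ is a singleton, then $\hat\psi_n\to\psi(0)$ in probability.
\item[(b)] Let $P\in\cP$ be arbitrary, and compute $\hat\lambda_n^*$ from a resample of size $r_n$, where $r_n\to\infty$ and $r_n/n\to0$. Then $\Prob\big(\sqrt{r_n}(\hat\lambda_n^*-\hat\lambda_n)\le t\mid\XX\big)\to\psi(0)$ in probability.
\end{itemize}
\end{corollary}

\begin{proof}
In (a), $D$ is linear, so $\psi$ is constant. For (b), repeat the last proof with $\sqrt{r_n}$ in place of $\sqrt n$ in $\xi_n^*$, and with $\sqrt{r_n/n}\,W_n$ in place of $W_n$ in \eqref{eq:orthant}. By \eqref{eq:W}, this vector converges in probability to the vector obtained by setting $Y=0$ in \eqref{eq:Wlim}. The limit is therefore $\psi(0)$. The case of a constant selector is unchanged.
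\end{proof}

\end{document}
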